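\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{L}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Proposition}[thm]{Proposition}
\newtheorem{Assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{A short convergence proof for a hybrid observer in a neural fields model of the visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annabi, Pomet, Prandi and Sacchelli introduced a hybrid high-gain observer that estimates the state of a three-dimensional model of the primary visual cortex from its mean activity. We give a short, self-contained proof of their convergence theorem, for a strictly convex-concave sigmoid and under their excitation condition on the input. In four scalar variables the observability mapping is triangular and is inverted by substitution. One variation of constants estimate then gives practical convergence, and exponential convergence when the orientation-tuned component of the state stays away from zero. This last restriction can be removed if the second derivative of the sigmoid vanishes only at the origin.

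Some constants in the original statement need correction. At gain $l$ we obtain the rate $\kappa l-l^*$ for every $\kappa<1$. The prefactor of the exponential estimate depends on $l$ and, for general sigmoids, on a bound for the initial guess. Examples show that these corrections cannot be avoided.
\end{abstract}

\section{Introduction}

Measurements of cortical activity are usually averages over many neurons, and the finer structure of the activity has to be inferred from a model. Neural fields equations \cite{WC,Amari} are a standard choice. For the primary visual cortex V1, they include the ring model \cite{BY} and its extension \cite{BBT}, which reduce to differential equations in $\R^3$. Observers for other neural fields are studied in \cite{BCA}.

Annabi, Pomet, Prandi and Sacchelli \cite{APPS} showed that the state of this model can be estimated online from its spatial mean, provided that the input has a positive mean and keeps turning. They use a high-gain observer, and replace it with a copy of the system while the output is close to zero. Their main result, \cite[Theorem~3.12]{APPS}, consists of a general error bound, exponential convergence away from a singular axis, and practical convergence for all trajectories in a given ball.

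Their proof passes to polar coordinates, extends the dynamics to a four-dimensional space, and shows that the extended observability mapping is a diffeomorphism. A block factorization of its Jacobian bounds the inverse uniformly in time. The inverse is then composed with a projection and a cut-off, and a Lyapunov estimate is carried through the switches.

The proof given here rests on two observations.
\begin{itemize}
\item Let $w$ and $u$ be the tuned components of the state and of the input. The first three derivatives of the output reveal $|w|^2$, $u\cdot w$ and $\dot u\cdot w$ in turn, and the last two enter linearly. Solving for them defines the pseudo-inverse and shows at the same time that it is Lipschitz. No angular variable, extended system, injectivity argument or Jacobian estimate is needed.
\item The estimate of the state stays in a ball that does not depend on the gain. For practical convergence it is therefore unnecessary to carry estimates through the restart of the observer, and the three parameters can be chosen one after the other.
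\end{itemize}

We prove all three parts of the theorem, for the same observer equations. The statement printed in \cite{APPS} is not literally correct. The sigmoid must be strictly convex-concave, and the rate, one prefactor and one threshold must be adjusted. We list these changes after Theorem~\ref{thm:main} and prove in Appendix~\ref{app} that each is necessary. We also obtain something more: if $\sigma''<0$ on $(0,\infty)$, where $\sigma$ is the sigmoid, then the axis is not singular at all.

Several ingredients are borrowed. The observer, Propositions~\ref{prop:bounded} and~\ref{prop:passage}, the sign argument in \eqref{eq:b}, the order in which the unknowns are recovered and the idea of clamping them come from \cite{APPS}. The reduction by symmetry, with the amplitude factored out, appears in \cite{VF}. The rescaling of the error is the classical high-gain argument \cite{GHO,KP}. For general results on triangular forms and Lipschitz left inverses, see \cite{BPAH}. The authors of \cite{APPS} have also proposed a homogeneous observer \cite{ASPP}. We have not been able to consult that work, and claim no priority over it for our choice of variables.

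Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. The proofs occupy Section~\ref{sec:prelim} (a priori bounds), Section~\ref{sec:mapping} (the pseudo-inverse) and Section~\ref{sec:conv} (convergence). They use no result of \cite{APPS} and do not depend on the appendix.

\section{Modelisation}\label{sec:model}

A neuron is labelled by its selectivity $r\ge0$ and its preferred orientation $\theta\in[-\pi/2,\pi/2)$. Let $P$ be a compactly supported probability density on $[0,\infty)$. Write $\av{\cdot}$ for the average with respect to $P(r)\,dr\,d\theta/\pi$, and set $\xi=(r\cos2\theta,r\sin2\theta)$. We only use that $\xi$ is bounded, is not almost surely zero, and has a rotation invariant law.

A state $v=(v_0,v_{1:2})\in\R\times\R^2$ represents the potential $V=v_0+\xi\cdot v_{1:2}$. Given non-zero constants $J_0,J_1$ and an input $I=(I_0,I_{1:2})$, the model and its output are
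\begin{equation}\label{eq:model}
\dot v=f(v,t):=-v+\Psi(v)+I(t),\qquad
\Psi(v)=\bigl(J_0\av{\sigma(V)},\,J_1\av{\xi\,\sigma(V)}\bigr),\qquad y=h(v):=v_0 .
\end{equation}

\begin{Assumption}\label{ass:sigma}
The function $\sigma\in C^\infty(\R,\R)$ is odd and tends to $1$ at $+\infty$. Its derivative is positive, and is strictly decreasing on $[0,\infty)$.
\end{Assumption}

This assumption is in force throughout. We write $B_R$ for the closed ball of radius $R$ about the origin of $\R^3$.

\begin{Proposition}\label{prop:bounded}
Let $I$ be continuous and bounded. Then $f(\cdot,t)$ has a global Lipschitz constant $L_2$ independent of $t$, and $B_R$ is forward invariant whenever $R\ge R^*:=\sup|\Psi|+\sup|I|$.
\end{Proposition}

\section{Statement of the results}\label{sec:results}

\subsection{Observability}

From now on we make the same assumption on the input as \cite{APPS}.

\begin{Assumption}\label{ass:input}
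The input $I\in C^3([0,\infty),\R^3)$ and its first three derivatives are bounded. There are $c,\mu>0$ such that $I_0(t)\ge c$ and $|\det(I_{1:2}(t),\dot I_{1:2}(t))|\ge\mu$ for all $t\ge0$.
\end{Assumption}

The bound on $I_0$ limits the time spent near the plane $\{v_0=0\}$. Set
\[
\delta^*=\frac{c}{1+|J_0|\sigma'(0)},\qquad
t_\delta=\frac{2\delta}{c\,(1-\delta/\delta^*)}\quad\text{for }0<\delta<\delta^*.
\]

\begin{Proposition}\label{prop:passage}
Let $0<\delta<\delta^*$ and let $y$ be the output of a solution of \eqref{eq:model}. With $\inf\emptyset=\infty$, put
\[
t_1=\inf\{t\ge0:y(t)\ge-\delta\},\qquad t_2=\inf\{t\ge0:y(t)\ge\delta\}.
\]
Then $y<-\delta$ on $[0,t_1)$, $|y|<\delta$ on $(t_1,t_2)$ and $y>\delta$ on $(t_2,\infty)$. Moreover $t_2\le t_1+t_\delta$.
\end{Proposition}

Let $\D=\partial_t+f\cdot\partial_v$ be the derivative along \eqref{eq:model}. The observability mapping is
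\[
T_t(v)=\bigl(h,\D h,\D^2h,\D^3h\bigr)(v,t)\in\R^4 ,
\]
with components numbered from $0$ to $3$. We abbreviate $w=v_{1:2}$ and $u=I_{1:2}$, and introduce
\[
a=v_0,\qquad s=|w|^2,\qquad p=u\cdot w,\qquad q=\dot u\cdot w .
\]

\begin{Proposition}\label{prop:triangular}
For $w\ne0$, the components of $z=T_t(v)$ have the form
\begin{equation}\label{eq:triangular}
\begin{aligned}
z_0&=a, & z_2&=b(a,s)\,p+\alpha_t(a,s),\\
z_1&=F(a,s)+I_0(t),\qquad & z_3&=b(a,s)\,q+\beta_t(a,s,p).
\end{aligned}
\end{equation}
The function $F$ is smooth for $s>0$, and $b=2\partial_sF$ does not vanish when $a\neq0$ and $s>0$. Also, $F$ is continuous up to $s=0$, where the formula for $z_1$ still holds. For $s>0$, $\alpha_t$ and $\beta_t$ are smooth functions of their arguments and of $(I,\dot I,\ddot I)(t)$.
\end{Proposition}

\subsection{Observer design}

Fix $R>R^*$, and note that $\delta^*\le c<R$. Given $\eta\ge0$, let $\chi(v)=1$ if $|v_{1:2}|<\eta$ and $\chi(v)=0$ otherwise. A \emph{$(\delta,\eta)$-pseudo-inverse} is a pair of bounded continuous maps $(z,t)\mapsto\TT^\pm_t(z)$ from $\R^4\times[0,\infty)$ to $\R^3$, globally Lipschitz in $z$ uniformly in $t$, such that
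\begin{equation}\label{eq:defect}
|\TT^\pm_t(T_t(v))-v|\le\eta\chi(v)\qquad\text{for all $t\ge0$ and all $v\in B_R$ with $\pm v_0\ge\delta$.}
\end{equation}

\begin{thm}\label{thm:inverse}
Suppose that Assumptions~\ref{ass:sigma} and~\ref{ass:input} hold, and let $0<\delta<\delta^*$. A $(\delta,\eta)$-pseudo-inverse exists for every $0<\eta\le R$. If $\sigma''<0$ on $(0,\infty)$, one also exists for $\eta=0$.
\end{thm}

Let $Az=(z_1,z_2,z_3,0)^\top$, $W=(0,0,0,1)^\top$ and $C=(1,0,0,0)$. For $l\ge1$, let
\[
K_l=(4l,\,6l^2,\,4l^3,\,l^4)^\top .
\]
This is the gain written $P_l^{-1}C^\top$ in \cite{APPS}, as one checks by computing $P_lK_l$. With $\pm$ denoting the sign of $y$, the observer of \cite{APPS} is
\begin{equation}\label{eq:observer}
\begin{cases}
\dot{\hat z}=A\hat z+W\,\D^4h(\hat v,t)-K_l(C\hat z-y),\quad \hat v=\TT^\pm_t(\hat z),
&\text{on $[0,t_1)$ and $[t_2,\infty)$},\\
\dot{\hat v}=f(\hat v,t),&\text{on $[t_1,t_2)$}.
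\end{cases}
\end{equation}
We call these intervals the two \emph{high-gain phases} and the \emph{open-loop phase}. Some of them may be empty. The initial guess is a point $\hat v^0\in\R^3$, and we set $\hat v(0^-)=\hat v^0$. A high-gain phase that begins at time $t_0$ starts from $\hat z(t_0)=T_{t_0}(\hat v(t_0^-))$. The open-loop phase starts from $\hat v(t_1)=\hat v(t_1^-)$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:sigma} and~\ref{ass:input} hold. Let $R>R^*$ and $0<\kappa<1$, and let $v$ be a solution of \eqref{eq:model} with $v(0)\in B_R$. The following statements hold, with constants and parameters that do not depend on $v$.
\begin{enumerate}[(i)]
\item Fix $0<\delta<\delta^*$, $\eta\ge0$ and any $(\delta,\eta)$-pseudo-inverse. There are $l^*,M,L>0$ such that, for all $l\ge1$ and $\hat v^0\in\R^3$, the observer \eqref{eq:observer} has a unique global solution with the following properties. Put $\omega=\kappa l-l^*$. If $|y|\ge\delta$ on $[t_0,t_f]$, then for $t_0\le t<t_f$,
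\begin{equation}\label{eq:general}
|\hat v(t)-v(t)|\le\eta\chi(v(t))+Me^{-\omega(t-t_0)}
\Bigl(l^3|\hat z(t_0)-T_{t_0}(v(t_0))|+\int_{t_0}^te^{\omega(\tau-t_0)}L\eta\chi(v(\tau))\,d\tau\Bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:open}
|\hat v(t)-v(t)|\le e^{L_2(t-t_1)}|\hat v(t_1)-v(t_1)|,\qquad t_1\le t<t_2 .
\end{equation}

\item In the setting of (i), suppose that $|v_{1:2}(t)|\ge\eta$ for all $t\ge0$. For every $l\ge1$ and every bounded set $\KK\subset\R^3$ there is $k>0$ such that
\begin{equation}\label{eq:exp}
|\hat v(t)-v(t)|\le k\,|\hat v^0-v(0)|\,e^{-\omega t},\qquad t\ge0,\quad \hat v^0\in\KK .
\end{equation}
If $x\sigma''(x)$ is bounded, one can take $\KK=\R^3$.

\item Let $t^*,\varepsilon>0$ and let $\KK\subset\R^3$ be compact. There are $\delta\in(0,\delta^*)$ and $\eta\in(0,R]$ such that, for any $(\delta,\eta)$-pseudo-inverse, all sufficiently large $l$ and all $\hat v^0\in\KK$,
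\begin{equation}\label{eq:practical}
|\hat v(t)-v(t)|\le\varepsilon,\qquad t\in[t^*,t_2]\cup[t_2+t^*,\infty).
\end{equation}
Here $\hat v(t_2)$ means the value $\hat v(t_2^-)$ before the jump. If $t_2=\infty$, the set of times is $[t^*,\infty)$.
\end{enumerate}
\end{thm}

These are the three points of \cite[Theorem~3.12]{APPS}, with four adjustments.
\begin{itemize}
\item \emph{The sigmoid.} Only $x\sigma''(x)\le0$ is assumed in \cite{APPS}, but the strict monotonicity of $\sigma'$ is used there in the proof of Lemma~4.1.
\item \emph{The rate.} The printed rate is $l-l^*$, whereas the Lyapunov computation in \cite{APPS} gives $\kappa=1/2$. We obtain every $\kappa<1$, and $\kappa=1$ is false. Using $K_{l/\kappa}$ in place of $K_l$ merely relabels the observers, and turns \eqref{eq:general} and \eqref{eq:exp} into the printed inequalities.
\item \emph{The prefactor.} The printed statement chooses $k$ before $l$ and $\hat v^0$. In fact $k$ must depend on $l$, as it does in the proof in \cite{APPS}. Uniformity over all $\hat v^0\in\R^3$ fails without some further condition on $\sigma$. Ours holds for the usual sigmoids, such as $\tanh$, $\operatorname{erf}$ and $\frac2\pi\arctan$.
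\item \emph{The threshold.} The explicit map $\TT$ of \cite{APPS} is a $(\delta,\eta)$-pseudo-inverse once its threshold $\eta$ is lowered to $\eta/(R+1)$. If the threshold is left unchanged, the theorem still holds for that map, with the first term of \eqref{eq:general} multiplied by $R+1$ (Remark~\ref{rem:original}).
\end{itemize}

When $\eta=0$, the hypothesis on $v_{1:2}$ in (ii) is empty. For $\sigma=\tanh$ and large $l$, Theorems~\ref{thm:inverse} and~\ref{thm:main} thus give exponential convergence for every trajectory in $B_R$ and every initial guess. For such a sigmoid, the loss of Lipschitz continuity along $\{v_{1:2}=0\}$ mentioned after \cite[Theorem~3.5]{APPS} does not occur.

\section{Technical preliminaries}\label{sec:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Since $\sigma$, $\sigma'$ and $\xi$ are bounded, $\Psi$ is bounded and globally Lipschitz. Variation of constants gives $|v(t)|\le e^{-(t-t_0)}|v(t_0)|+(1-e^{-(t-t_0)})R^*$ for $t\ge t_0$.
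\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:passage}]
As $\sigma$ is odd and the law of $\xi$ is symmetric, $\av{\sigma(\xi\cdot w)}=0$. Hence $|\av{\sigma(V)}|\le\sigma'(0)|y|$, and $\dot y\ge c(1-|y|/\delta^*)$. Thus $\dot y\ge2\delta/t_\delta$ whenever $|y|\le\delta$. The levels $\pm\delta$ can therefore only be crossed upwards, and $y$ stays between them for a time at most $t_\delta$.
\end{proof}

The map $\Psi$ is smooth because $\xi$ is bounded. For $j\le4$, it follows that $\D^jh$ is a smooth function of $v$, of $I(t)$ and of the first three derivatives of $I$ at $t$. By Assumption~\ref{ass:input},
\begin{equation}\label{eq:lip}
\text{on every ball, $T_t$ and $\D^4h(\cdot,t)$ are bounded and Lipschitz, uniformly in $t$.}
\end{equation}

\section{The observability mapping}\label{sec:mapping}

\subsection{Triangular structure}

\begin{proof}[Proof of Proposition~\ref{prop:triangular}]
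Put $\rho=\sqrt s$. By rotation invariance, \eqref{eq:model} reads $\dot a=F+I_0$ and $\dot w=\lambda w+u$, where
\[
F(a,s)=-a+J_0\av{\sigma(a+\rho\xi_1)},\qquad
\lambda(a,s)=-1+\frac{J_1}{\rho}\av{\xi_1\sigma(a+\rho\xi_1)}.
\]
Consequently
\begin{equation}\label{eq:chain}
\D a=F+I_0,\qquad \D s=2(\lambda s+p),\qquad \D p=\lambda p+|u|^2+q .
\end{equation}
The chain rule now gives \eqref{eq:triangular}, with $b=2\partial_sF$ and
\begin{align*}
\alpha_t&=(F+I_0)\,\partial_aF+b\lambda s+\dot I_0,\\
\beta_t&=b\,(\lambda p+|u|^2)+\bigl[(F+I_0)\partial_a+2(\lambda s+p)\partial_s\bigr](bp+\alpha_t)+\dot I_0\,\partial_aF+\ddot I_0 .
\end{align*}
Since the law of $\xi_1$ is symmetric,
\begin{equation}\label{eq:b}
b=\frac{J_0}{\rho}\av{\xi_1\sigma'(a+\rho\xi_1)}
=\frac{J_0}{2\rho}\av{|\xi_1|\bigl(\sigma'(a+\rho|\xi_1|)-\sigma'(a-\rho|\xi_1|)\bigr)}.
\end{equation}
As $\sigma'(x)$ is a strictly decreasing function of $|x|$, the last difference has the sign of $-a$ whenever $\xi_1\ne0$. Hence $b\ne0$ for $a\ne0$.
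\end{proof}

\subsection{The pseudo-inverse}\label{sec:inverse}

We solve \eqref{eq:triangular} one equation at a time, keeping $(a,s)$ in a rectangle on which $b\ne0$.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\eta>0$. Fix a sign $\pm$, the threshold $\rho_0=\eta/3$, and a closed cube whose interior contains $T_t(B_R)$ for all $t$. Given $z\in\R^4$, replace it with its nearest point in the cube. Then define $\TT^\pm_t(z)=(\hat a,\hat w)$ as follows.
\begin{enumerate}
\item Let $\hat a$ be the point of $\pm[\delta,R]$ nearest to $z_0$.
\item Let $\hat s$ minimize $|F(\hat a,\cdot)+I_0-z_1|$ over $[\rho_0^2,R^2]$. It is unique because $F(\hat a,\cdot)$ is strictly monotone.
\item Let $\hat p=\bigl(z_2-\alpha_t(\hat a,\hat s)\bigr)/b(\hat a,\hat s)$ and $\hat q=\bigl(z_3-\beta_t(\hat a,\hat s,\hat p)\bigr)/b(\hat a,\hat s)$. Let $\tilde w\in\R^2$ solve $u\cdot\tilde w=\hat p$ and $\dot u\cdot\tilde w=\hat q$.
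\item Let $\hat w$ be the projection of $\tilde w$ on the closed disc of centre $0$ and radius $2\sqrt{\hat s}$.
\end{enumerate}

\emph{Regularity.} Each step produces a bounded function, continuous in $(z,t)$ and Lipschitz in $z$ uniformly in $t$. This is clear for Step~1. On the rectangle $\pm[\delta,R]\times[\rho_0^2,R^2]$ we have $|\partial_sF|\ge c_1>0$ and $|\partial_aF|\le c_2$, so any two of its points satisfy
\[
c_1|s-s'|\le|F(a,s)-F(a',s')|+c_2|a-a'| .
\]
This settles Step~2, because $F(\hat a,\hat s)$ is the median of $z_1-I_0$, $F(\hat a,\rho_0^2)$ and $F(\hat a,R^2)$. Step~3 applies smooth functions to quantities that stay in compact sets, and divides only by $b$ and $\det(u,\dot u)$, which are bounded away from zero. In Step~4, the projection is Lipschitz in both the point and the radius, and $\hat s\ge\rho_0^2>0$.

\emph{Proof of \eqref{eq:defect}.} Let $z=T_t(v)$ with $v\in B_R$ and $\pm a\ge\delta$. Then $\hat a=a$ and, by monotonicity, $\hat s=\max(s,\rho_0^2)$. If $|w|\ge\rho_0$, then \eqref{eq:triangular} gives $\hat p=p$ and $\hat q=q$, so $\hat w=\tilde w=w$. If $|w|<\rho_0$, then $\chi(v)=1$ and $|\hat w-w|\le2\rho_0+\rho_0=\eta$.

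\emph{The case $\eta=0$.} We use a classical remark on even functions \cite{Whitney}. If $g(a,\rho)$ is smooth on $\R^2$ and odd in $\rho$, then $g/\rho=\int_0^1(\partial_\rho g)(a,\tau\rho)\,d\tau$ is smooth and even. So $F$ and $\lambda$ are smooth even functions of $\rho$, and $\partial_s=(2\rho)^{-1}\partial_\rho$ preserves this class. Hence they are smooth up to $s=0$, and \eqref{eq:triangular} extends to $w=0$ by continuity. By \eqref{eq:b}, $b(a,0)=J_0\sigma''(a)\av{\xi_1^2}$, which is now non-zero for $a\ne0$. The argument above then applies with $\rho_0=0$ and with $\hat w=\tilde w$ in place of Step~4.
\end{proof}

\section{Observer convergence}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_0\ge1$ be a Lipschitz constant of the maps $\TT^\pm_t$. By \eqref{eq:lip}, the functions $\D^4h(\cdot,t)$ have a common Lipschitz constant $L>0$ on a ball that contains $B_R$ and the ranges of $\TT^\pm$. In each phase, the right-hand side of \eqref{eq:observer} is thus continuous in time and globally Lipschitz in the state. There are at most three phases, so the solution is unique and global. Write $E=|\hat v-v|$.

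\emph{Point (i).} Inequality \eqref{eq:open} is Gr\"onwall's lemma. For \eqref{eq:general}, note that $[t_0,t_f)$ lies in a single high-gain phase by Proposition~\ref{prop:passage}. The curve $z=T_t(v)$ satisfies $\dot z=Az+W\D^4h(v,t)$. Put $e_i=l^{3-i}(\hat z_i-z_i)$, so that $|\hat z-z|\le|e|\le l^3|\hat z-z|$. With $H=A-K_1C$, and using \eqref{eq:defect},
\begin{equation}\label{eq:error}
\dot e=lHe+W\Delta,\qquad|\Delta|\le LE,\qquad E\le\eta\chi(v)+M_0|e| ,
\end{equation}
where $\Delta=\D^4h(\hat v,t)-\D^4h(v,t)$. The characteristic polynomial of $H$ is $(X+1)^4$. Hence there is $\Lambda\ge1$ such that $\|\exp(\tau H)\|\le\Lambda\exp(-\kappa\tau)$ for $\tau\ge0$. By variation of constants, $|e|\le\phi$, where
\[
\dot\phi=-\kappa l\phi+\Lambda LE,\qquad\phi(t_0)=\Lambda|e(t_0)| .
\]
Set $l^*=\Lambda LM_0$. Since $E\le\eta\chi(v)+M_0\phi$, we have $\dot\phi\le-\omega\phi+\Lambda L\eta\chi(v)$. Integrating gives \eqref{eq:general} with $M=\Lambda M_0$.

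\emph{Restarts.} Given a bounded set $\KK$, choose $R'\ge R$ such that $B_{R'}$ contains $\KK$ and the ranges of $\TT^\pm$. By Proposition~\ref{prop:bounded}, $\hat v$ stays in $B_{R'}$ for all $l$ and all $\hat v^0\in\KK$. Thus $E\le2R'$. Let $L_1\ge1$ be a Lipschitz constant of the maps $T_t$ on $B_{R'}$. At the beginning $t_0$ of a high-gain phase,
\begin{equation}\label{eq:restart}
|\hat z(t_0)-T_{t_0}(v(t_0))|\le L_1E(t_0^-).
\end{equation}

\emph{Point (ii).} Here $\chi(v)\equiv0$. By \eqref{eq:general} and \eqref{eq:restart}, $e^{\omega t}E(t)$ grows by a factor of at most $ML_1l^3$ in each high-gain phase. By \eqref{eq:open}, it grows by a factor of at most $e^{(L_2+l)t_\delta}$ in the open-loop phase. This is \eqref{eq:exp} with $k=(ML_1l^3)^2e^{(L_2+l)t_\delta}$.

Suppose now that $x\sigma''(x)$ is bounded. At an arbitrary state $v\in\R^3$ we have $\D V=-V+O(1)$, while $\D v$ and $\D^2v$ are $O(1+|v|)$. Therefore
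\begin{equation}\label{eq:third}
\D^3h=J_0\av{\sigma''(V)(\D V)^2}+O(1+|v|).
\end{equation}
The average is $O(1+|v|)$ as well, so $T_t$ grows at most linearly, uniformly in $t$. Together with \eqref{eq:lip} on $B_{2R}$, this gives one constant $L_1$ such that $|T_t(x)-T_t(x')|\le L_1|x-x'|$ for all $x\in\R^3$ and $x'\in B_R$. Then \eqref{eq:restart}, and with it \eqref{eq:exp}, holds for all $\hat v^0\in\R^3$.

\emph{Point (iii).} First choose $\delta$ such that $t_\delta<t^*/2$. Next choose $\eta\in(0,R]$ such that $2\eta e^{L_2t_\delta}\le\varepsilon$, and fix a pseudo-inverse. This determines $l^*,M,L,R'$ and $L_1$. If $\omega>0$ and a high-gain phase has been running for a time at least $t^*/2$, then \eqref{eq:general} and \eqref{eq:restart} give
\[
E\le\eta+2R'ML_1l^3e^{-\omega t^*/2}+ML\eta/\omega .
\]
For all large $l$ this is at most $2\eta$. That proves \eqref{eq:practical} for $t^*\le t<t_1$ and for $t\ge t_2+t^*$. Any remaining time satisfies $t\ge t^*$ and $t_1\le t\le t_2$. In that case $t_1>t^*/2$, so $E(t_1)\le2\eta$, and \eqref{eq:open} bounds the error by $2\eta e^{L_2t_\delta}\le\varepsilon$.
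\end{proof}

\begin{remark}\label{rem:original}
The proof also covers the explicit map \cite[(73)]{APPS}, for which $R>3$. (We read its projection $\Pi_t$ as described there; the printed formula presumes $J_0>0$.) Along the extended polar field of \cite{APPS}, with variables $(v_0,\rho,\zeta)$, the quantities $s=\rho^2$ and $w=\rho\zeta$ satisfy \eqref{eq:chain}. So the extended observability mapping is given by \eqref{eq:triangular}. Their map therefore consists of Steps~1--3 with $\rho_0=\eta$, followed by $\hat w=\psi(|\tilde w|/\sqrt{\hat s})\,\tilde w$. Here $\psi$ is a smooth cut-off with values in $[0,1]$, equal to $1$ on $[0,R-1]$ and to $0$ on $[R,\infty)$.

This $\hat w$ vanishes when $|z_2|+|z_3|$ is large, so projecting first on a large cube changes nothing. Our argument applies with $|\hat w|\le R\sqrt{\hat s}$ in place of $|\hat w|\le2\sqrt{\hat s}$. It yields \eqref{eq:defect}, and hence \eqref{eq:error}, with $(R+1)\eta\chi$ in place of $\eta\chi$. The factor $R+1$ remains in the first term of \eqref{eq:general}. Elsewhere it is absorbed by $L$ or by the choice of $\eta$.
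\end{remark}

\appendix
\section{Appendix: Statement adjustments}\label{app}

We show that the adjustments listed after Theorem~\ref{thm:main} are necessary.

\paragraph{Strict concavity.}
If $\sigma'$ is non-increasing on $[0,\infty)$ but not strictly decreasing, then $\sigma$ is affine near some $a>0$. Near $(a,0,0)$ we then have $\av{\sigma(V)}=\sigma(v_0)$, so $T_t(v)$ does not depend on $v_{1:2}$. No pseudo-inverse exists for $R>a$ and small $\delta,\eta$.

\paragraph{A rotating example.}
Take $I=(1,\cos t,\sin t)$, and take $J_0,J_1>0$ so small that $|\Psi|\le1/4$ and $\Psi$ is $\frac12$-Lipschitz. Let $Q_t$ rotate $v_{1:2}$ by the angle $t$. The variable $x=Q_{-t}v$ solves $\dot x=g(x):=f(x,0)-\dot Q_0x$, where $\dot Q_0$ is skew-symmetric. This field is strictly contracting, so it has an equilibrium $x^*$, and the Jacobian $G$ of $g$ at $x^*$ is Hurwitz. The equation $g(x^*)=0$ gives $x_0^*\ge3/4$ and $x^*_{1:2}\ne0$.

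In the next three paragraphs we use this system, with $R>\max(3,R^*)$ and small $\delta,\eta>0$. The map $\TT$ is either that of Section~\ref{sec:inverse} or that of \cite{APPS}.

\paragraph{The prefactor depends on the gain.}
Let $v(0)=(0,\frac12,-\frac12)$. If $\Psi$ were zero, $|v_{1:2}|$ would be constant. Hence $|v_{1:2}|\ge2^{-1/2}-1/4$, and (ii) applies. On the non-empty interval $(0,t_2)$ the error does not depend on $l$, and it is non-zero if $\hat v^0\ne v(0)$. Letting $l\to\infty$ in \eqref{eq:exp} shows that $k$ cannot stay bounded.

\paragraph{The prefactor may depend on $\KK$.}
There is a sigmoid satisfying Assumption~\ref{ass:sigma} with $|\sigma''(n)|\ge e^{n^2}$ for all integers $n\ge1$. To get one, add tall and sufficiently narrow bumps to $-\tanh''$ on $(0,\infty)$, integrate twice and normalize. Take $v=Q_tx^*$ and $\hat v^0=(n,0,0)$. Formula \eqref{eq:third} holds for every sigmoid, and gives $|\hat z(0)|\ge e^{n^2}$ for large $n$.

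Suppose that \eqref{eq:exp} holds for some $l$ with $\omega>0$, with $k$ independent of $n$. From a time $\tau_n=O(\log n)$ on, we then have $\hat v_0\in(\delta,R)$, which forces $C\hat z=\hat v_0$. Now $\dot{\hat z}=(A-K_lC)\hat z+O(1)$, and the pair $(A-K_lC,C)$ is observable. So the bound on $C\hat z$ over $[\tau_n,\tau_n+1]$ gives $\hat z(\tau_n)=O(1)$. Integrating backwards gives $|\hat z(0)|\le n^{O(1)}$, a contradiction.

\paragraph{The value $\kappa=1$ is excluded.}
Take $v=Q_tx^*$. By symmetry, $T_t\circ Q_t=T_0$, $\D^4h(Q_t\,\cdot,t)=\D^4h(\cdot,0)$ and $\TT^+_t=Q_t\TT^+_0$. The equation for $\hat z$ is therefore autonomous, with equilibrium $z^*=T_0(x^*)$ and non-linear term $\varphi(\hat z)=\D^4h(\TT^+_0(\hat z),0)$. No clamp is active near $z^*$. So $\TT_0^+$ and $\varphi$ are smooth there, and $D=\partial_vT_0(x^*)$ has rank $3$. Put $m=(m_0,\dots,m_3)=\partial_z\varphi(z^*)$. The linearized observer has matrix $N=A-K_lC+Wm$, and
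\[
\det(X-N)=(X+l)^4-\sum_{i=0}^3m_i\sum_{n=0}^i\binom4n l^nX^{i-n}.
\]

Differentiating the identity $(\partial_vT_0)\,g=AT_0+W\varphi\circ T_0$ at $x^*$ gives $DG=(A+Wm)D$. Hence $X^4-\sum m_iX^i$ has at least three roots with negative real part. This is impossible for $X^4-m_0$, so the largest $j$ with $m_j\ne0$ exists and is at least $1$. Substitute $X=-l+l^{j/4}Y$. As $l\to\infty$, the polynomial $l^{-j}\det(X-N)$ tends to $Y^4-\binom3jm_j$, which has a root with positive real part. Thus $N$ has an eigenvalue $X_l$ with $\operatorname{Re}X_l+l\to+\infty$.

Suppose that \eqref{eq:general} or \eqref{eq:exp} holds for all large $l$ with $\omega=l-l^*$, where $l^*>0$ is fixed. For each such $l$ and for $\hat v^0$ near $x^*$, we get $\varphi(\hat z(t))-\varphi(z^*)=O(|\hat v^0-x^*|e^{-\omega t})$. Differentiating in $\hat v^0$ gives $me^{tN}D=O(e^{-\omega t})$. The only eigenvalue of $A-K_lC$ is $-l$, so variation of constants gives $e^{tN}D=O(e^{-\omega t})$.

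The vectors $z$ with $e^{tN}z=O(e^{-\omega t})$ form an $N$-invariant subspace. It contains the hyperplane $\operatorname{im}D$. It also contains $K_l$, because $K_lCD=DG-ND$ and $CD\ne0$. A non-zero linear form evaluated at $K_l$ is a non-zero polynomial in $l$, so $K_l\notin\operatorname{im}D$ for large $l$. The subspace is then $\R^4$, whence $\operatorname{Re}X_l+l\le l^*$. This is a contradiction.

\paragraph{The threshold.}
Use the map of \cite{APPS} with $\rho_0=\eta$. Take $\sigma=\tanh$, $J_0>0$, $I=(2+\sin\nu t,\cos\gamma t,\sin\gamma t)$ and $\hat v^0=v(0)=(1,0,0)$. The radius $R>3$ can be fixed independently of $\nu$ and $\gamma$. At $t=0$ we have $\hat s=\eta^2$ and $\tilde w=(\hat p,\hat q/\gamma)$, where
\[
\hat p=\frac{\alpha_0(1,0)-\alpha_0(1,\eta^2)}{b(1,\eta^2)}=O(\eta^2),\qquad
\hat q=\frac{\beta_0(1,0,0)-\beta_0(1,\eta^2,\hat p)}{b(1,\eta^2)} .
\]
Neither depends on $\gamma$, and $\hat p$ does not depend on $\nu$. The number $\hat q$ is affine in $\nu$, with slope $(\partial_aF(1,0)-\partial_aF(1,\eta^2))/b(1,\eta^2)$. This slope is non-zero for small $\eta$, since $\sigma'''(1)\ne0$. Choose a small $\eta$ with $|\hat p|<\eta$, then $\nu$ with $\hat q\ne0$, and then $\gamma\neq0$ with $|\tilde w|=2\eta$. The cut-off is inactive. As $t\downarrow t_0=0$, the error tends to $2\eta$, while the right-hand side of \eqref{eq:general} tends to $\eta$.

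\end{document}
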